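\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\xparagraph}[1]{\smallskip\textbf{#1}}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Gone}{\mathrm{G}_1}
\newcommand{\lex}{\mathrm{lex}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lit}{Lit}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\BCE}{BCE}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Reducible Symmetry and the Safety of SAT Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetry-preserving SAT preprocessor discards only \emph{reducible} symmetries, which fix every literal of the simplified formula. We ask whether this loss can matter, as measured by the shortest resolution refutation after lex-leader symmetry breaking.

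We prove that exhaustive unit, pure and subsumption, as well as simultaneous self-subsumption, lose nothing. Blocked clause elimination and symmetric variable elimination can lose an exponential factor, even when they leave the length of plain resolution refutations unchanged.

Our main result determines the worst case of this loss for blocked clause elimination. Every formula has a generic padding by blocked clauses that is useless to resolution. With a suitable variable order, breaking reducible symmetries of the padding gives resolution the power of extended resolution if each constraint compares one variable. If each constraint may compare two variables, it gives the power of the quantified system $\Gone$. Both statements are tight up to polynomials, and longer constraints add nothing.
\end{abstract}

\section{Introduction}
A SAT solver that uses both preprocessing and static symmetry breaking has to decide which comes first. Anders~\cite{Anders} observed that an ordinary preprocessor can destroy the symmetry of a formula, and introduced \emph{symmetry-preserving} transformations to prevent this. Under such a transformation, every symmetry of the input restricts to a symmetry of the output. He proved that the six transformations in Table~\ref{tab:results} have this property. He recommends handling symmetry after unit, pure, subsumption and blocked clause elimination (BCE), whenever these rules are to be used at all.

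Some symmetries restrict to the identity, because they move only variables that the preprocessor removes. These \emph{reducible} symmetries are common in the benchmarks of~\cite{Anders}, and discarding them makes symmetry breaking tools faster. They also appear to be worthless, since they never relate two different assignments of the remaining variables. But are they? More generally, does a transformation that preserves the symmetries also preserve the benefit of breaking them?

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}\hline
transformation & symmetry-preserving \cite{Anders} & effect on symmetry breaking\\\hline
subsumption$^1$ & \checkmark & no loss\\
simultaneous self-subsumption & \checkmark & no loss\\
unit$^1$ & \checkmark & no loss\\
pure$^1$ & \checkmark & no loss\\
blocked clause elimination$^1$ & \checkmark & exponential loss$^2$\\
symmetric variable elimination & \checkmark & exponential loss$^2$\\\hline
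\end{tabular}
\caption{Worst-case effect on the shortest resolution refutation after lex-leader symmetry breaking. $^1$Applied exhaustively. $^2$Even on formulas whose plain resolution length the transformation does not change.}
\label{tab:results}
\end{table}

\xparagraph{Contribution.}
We answer both questions for lex-leader symmetry breaking followed by resolution. The \emph{depth} of a lex-leader constraint is the number of moved variables that it compares.
\begin{enumerate}
\item The first four transformations of Table~\ref{tab:results} are \emph{safe}. Every lex-leader predicate for the input is matched by one for the output that has the same variable order, no larger depth and no longer refutations (Section~\ref{sec:safe}).

\item For the other two, reducible symmetry can be very powerful. We pad any formula $F$ to a formula $F^m$ that depends only on $F$ and a size parameter $m$. BCE removes the padding, and the padding does not shorten resolution refutations by even one step. Yet for polynomially large $m$ and a suitable order, breaking reducible symmetries of $F^m$ at depth one lets resolution simulate any given extended resolution ($\ER$) refutation of $F$. At depth two, it can simulate any given $\Gone$ refutation. No padding by blocked clauses gives more than $\ER$ at depth one, or more than $\Gone$ at any depth (Theorem~\ref{thm:main}).

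\item Consequently, breaking symmetry and then running BCE can be exponentially better than running BCE and then breaking symmetry (Corollary~\ref{cor:order}). On a second family, BCE discards reducible symmetries that give an exponential gain under \emph{every} variable order (Theorem~\ref{thm:every}).
\end{enumerate}
These results concern the existence of short refutations. We make no claim that current heuristics find them.

\xparagraph{Earlier Work.}
Removing blocked clauses can make a formula harder for resolution~\cite{Kullmann99}, as Anders points out. In the second result this effect is absent, and the entire loss comes from symmetry.

The system $\Gone$~\cite{KP} simulates $\ER$ and is thought to be stronger. Ko{\l}odziejczyk and Thapen~\cite{KT} proved it equivalent to the linear dominance system underlying \textsc{VeriPB}~\cite{BGMN}. They also showed that lex-leader breaking followed by $\ER$ is simulated by $\Gone$, and by $\ER$ if only one symmetry is broken. Scheder and Tantow proved that finding a local lexicographic minimum under given permutations is PLS-complete~\cite{ST1}, even for abelian groups~\cite{ST2}. Their reductions compare some permutations on an unbounded number of positions. We need only two positions per symmetry, and we obtain a simulation of proofs in plain resolution. It is an effective simulation in the sense of~\cite{PS}, since the formula is padded first.

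Two ingredients of our construction appear in~\cite{ST1,ST2}: ordering bits that flag incorrect gates topologically, and providing a position for each image of a local constraint, which they credit to~\cite{BJ}. The new ingredient is the latch of Section~\ref{sec:two}. Its passing of tokens resembles constraint logic~\cite{HD}.

\section{Symmetry Breaking and Proofs}
We mostly use the notation of~\cite{Anders}.

\xparagraph{SAT.}
A formula $F$ is a set of non-tautological clauses, with variables $\Var(F)$ and literals $\Lit(F)$. We write $F[\rho]$ for its simplification under a partial assignment $\rho$. A \emph{symmetry} is a permutation $\varphi$ of $\Lit(F)$ that commutes with negation and satisfies $\varphi(F)=F$. The symmetries form the group $\Aut(F)$. We write $[P]\in\{0,1\}$ for the truth value of a statement $P$.

\xparagraph{Transformations.}
A transformation takes $F$ to formulas $F'$ with $\Var(F')\subseteq\Var(F)$. It is \emph{symmetry-preserving} if every $\varphi\in\Aut(F)$ stabilizes $\Lit(F')$ setwise and restricts to a symmetry of $F'$. If $\varphi$ fixes $\Lit(F')$ pointwise, it is \emph{reducible}.

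A clause is \emph{blocked} on one of its literals if all its resolvents on that literal are tautologies. Removing blocked clauses exhaustively gives a unique formula $\BCE(F)$~\cite{JBH}. Eliminating a variable replaces its clauses by their non-tautological resolvents on it. \emph{Symmetric variable elimination} eliminates a union of orbits of $\Aut(F)$.

\xparagraph{Lex-Leader Predicates.}
Fix an order on $\Var(F)$ and let $\varphi\in\Aut(F)$. Let $v_1,\dots,v_k$ be the first $k$ variables with $\varphi(v)\neq v$. The \emph{constraint} for $\varphi$ of \emph{depth} $k$ states $(v_1,\dots,v_k)\le_{\lex}(\varphi(v_1),\dots,\varphi(v_k))$ \cite{CGLR}. We use the encoding of \textsc{BreakID}~\cite{BreakID}, with $e_0=1$ and fresh variables $e_1,\dots,e_{k-1}$:
\[
(\n{e_{i-1}}\vee\n{v_i}\vee\varphi(v_i))\ \text{ for } i\le k,\qquad
(\n{e_{i-1}}\vee\n{v_i}\vee e_i),\ (\n{e_{i-1}}\vee\varphi(v_i)\vee e_i)\ \text{ for } i<k.
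\]
A \emph{predicate} for $F$ is a union of constraints for one common order. Its depth is the largest depth of a constraint in it.

\xparagraph{Proof Systems.}
Let $\Res(F)$ be the least number of clauses in a resolution refutation of $F$, or $\infty$ if there is none. We use two standard facts.
\begin{itemize}
\item[(R1)] Substitute literals or constants for variables of $F$. If each clause becomes true, tautological, or a superset of a clause of $F'$, then $\Res(F')\le\Res(F)$.
\item[(R2)] If conditions on $O(1)$ variables imply another such condition, then its clauses follow from theirs in $O(1)$ steps of resolution and weakening. We call this a \emph{local step}. Weakening can be removed from a refutation at no cost.
\end{itemize}
The system $\ER$ extends resolution by definitions of new variables as gates over old ones. It is equivalent to extended Frege, and we freely reason about circuits in it. The system $\Gone$ is the quantified propositional sequent calculus restricted to $\Sigma^q_1\cup\Pi^q_1$ formulas. The size of an $\ER$ or $\Gone$ refutation includes the refuted formula. We need the following two results on $\Gone$.
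\begin{itemize}
\item[(G1)] \cite[Section 3.3 and Theorem 18]{KT} A $\Gone$ refutation of $F$ can be converted in polynomial time into a sequence of formulas that starts with $F$ and ends with a formula containing the empty clause. Each step is either an $\ER$ derivation or a \emph{dominance step}. The latter passes from $\Gamma(z)$ to $\Gamma(z)\wedge C(z)$ for a clause $C$. It comes with a circuit $N$ and an $\ER$ proof, given in two parts in~\cite{KT}, of
\[
\Gamma(z)\wedge\neg C(z)\ \to\ \Gamma(N(z))\wedge N(z)<_{\lex}z.
\]
\item[(G2)] \cite[Section 8.2]{KT} $\Gone$ polynomially simulates adding full lex-leader constraints for any list of symmetries and then refuting the result in $\ER$.
\end{itemize}

\section{Safe Transformations}\label{sec:safe}
We first make precise what it means for a transformation to lose nothing.

\begin{definition}[Safe]
A transformation is \emph{safe} if, whenever it takes $F$ to $F'$ and $B$ is a predicate for $F$, there is a predicate $B'$ for $F'$, for the induced order and of no larger depth, with $\Res(F'\cup B')\le\Res(F\cup B)$.
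\end{definition}

Clearly, safe transformations are closed under composition. To prove safety, we would like to assign the removed variables. Call an assignment $\rho$ of $\Var(F)\smallsetminus\Var(F')$ \emph{reducing} if every clause of $F[\rho]$ contains a clause of $F'$. An arbitrary reducing assignment may violate $B$, but the least one does not.

\begin{theorem}\label{thm:safe}
A symmetry-preserving transformation that always admits a reducing assignment is safe.
\end{theorem}
\begin{proof}
For $\varphi\in\Aut(F)$ we have $\varphi(F[\rho\circ\varphi])=F[\rho]$ and $\varphi(F')=F'$. Hence, if $\rho$ is reducing, so is $\rho\circ\varphi$. Let $\rho$ be the lexicographically least reducing assignment for the order of $B$. Then $\rho\le_{\lex}\rho\circ\varphi$ for all $\varphi\in\Aut(F)$.

Consider a constraint of $B$, for $\varphi$ and $v_1,\dots,v_k$. Note that $v_i$ is removed if and only if $\varphi(v_i)$ is. Let $t$ be the first index such that $v_t$ is removed and $\rho(v_t)\ne\rho(\varphi(v_t))$, or $t=k+1$ if there is none. If $t\le k$, then $v_t$ is the first variable on which $\rho$ and $\rho\circ\varphi$ differ. Thus $\rho(v_t)=0$ and $\rho(\varphi(v_t))=1$.

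Let $\nu(i)$ be the number of variables of $F'$ among $v_1,\dots,v_i$, and let $k'=\nu(t-1)$. We put into $B'$ the constraint of depth $k'$ for $\varphi|_{\Lit(F')}$. Call its auxiliary variables $e'_1,\dots,e'_{k'-1}$, and set $e'_0=e'_{k'}=1$. Extend $\rho$ by $e_i\mapsto e'_{\nu(i)}$ for $i<t$ and $e_i\mapsto0$ for $i\ge t$. This affects the clauses with index $i$ as follows.
\begin{itemize}
\item If $i<t$ and $v_i\in\Var(F')$, they become true or clauses of $B'$.
\item If $i<t$ and $v_i$ is removed, the first becomes true. The others become true or tautological, since $e_{i-1}$ and $e_i$ have the same image.
\item If $i=t$, they are satisfied by $\n{v_t}$ or $\varphi(v_t)$. If $i>t$, they are satisfied by $\n{e_{i-1}}$.
\end{itemize}
We do this for all constraints of $B$ and apply (R1).
\end{proof}

\begin{corollary}
Exhaustive subsumption, simultaneous self-subsumption, exhaustive unit (with the conflict rule) and exhaustive pure are safe, and so is any sequence of them.
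\end{corollary}
\begin{proof}
All four are symmetry-preserving~\cite[Section 3]{Anders}. For the first two, every clause of $F$ contains a clause of $F'$, so every assignment of the removed variables is reducing. The same holds if unit ends in a conflict, where $F'=\{\emptyset\}$. In the remaining cases $F'=F[\tau]$ for a partial assignment $\tau$, and any extension of $\tau$ to the removed variables is reducing.
\end{proof}

\section{The Power of Reducible Symmetry}
We now turn to BCE and variable elimination. The padding below can be removed by substituting constants \emph{and literals} for its variables, so it only narrowly misses the hypothesis of Theorem~\ref{thm:safe}.

\begin{definition}[Padding]
Let $F$ be a formula, and take $m$ new variables, called \emph{wires}. A \emph{test} is a non-constant Boolean function that either depends on at most four variables, all of them wires, or equals $x\oplus l$ for some $x\in\Var(F)$ and some wire literal $l$. For each test $f$, take a new variable $y_f$. For each assignment $\alpha$ of the variables on which $f$ depends, take the \emph{defining clause} stating that $\alpha$ implies $y_f=f(\alpha)$. The formula $F^m$ consists of $F$ and all defining clauses.
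\end{definition}

The padding has $O(m^4+m\,|\Var(F)|)$ clauses, each of width at most five. Let $\varphi$ be a permutation of the wire literals that commutes with negation. Write $\varphi f$ for the test obtained from $f$ by replacing each wire $w$ with $\varphi(w)$. Setting $\varphi(y_f)=y_{\varphi f}$ and fixing $\Lit(F)$ gives a symmetry of $F^m$, which we call a \emph{move}. Tests are functions rather than expressions, so $\varphi$ fixes $y_f$ exactly if $f$ is invariant under $\varphi$.

\begin{theorem}\label{thm:main}
There is a polynomial $q$ such that the following holds for every unsatisfiable formula $F$.
\begin{enumerate}
\item[(a)] For all $m$, we have $\Res(F^m)=\Res(F)$ and $\BCE(F^m)=\BCE(F)$. In particular, all moves are reducible under BCE. If $F$ has no blocked clause, then symmetric variable elimination also takes $F^m$ to $F$.
\item[(b)] Suppose $F$ has an $\ER$ refutation of size $s$ and $m\ge q(s)$. Then some predicate $B$ for $F^m$ of depth at most one, built from moves, satisfies $\Res(F^m\cup B)\le q(s)$. The same holds for $\Gone$ refutations and depth at most two.
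\item[(c)] If $F$ has no blocked clause, then in (b) we can also achieve $\Res(\BCE(F^m\cup B))\le q(s)$.
\item[(d)] Conversely, suppose $F$ arises from a formula $H$ of size $h$ by repeatedly removing blocked clauses, and let $B$ be any predicate for $H$. Then $F$ has a $\Gone$ refutation of size at most $q(h+\Res(H\cup B))$. If $B$ has depth at most one, then $F$ has an $\ER$ refutation of this size.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (a)]
Substitute $0$ for all wires. For $y_f$, substitute what remains of $f$, which is a constant or a literal of $F$. Every defining clause becomes true or tautological. By (R1) and $F\subseteq F^m$, we get $\Res(F^m)=\Res(F)$.

Two defining clauses of $y_f$ belong to different assignments $\alpha$, so all resolvents on $y_f$ are tautologies. Hence all defining clauses are blocked, and $\BCE(F^m)=\BCE(F)$. If this formula is $F$, then the new variables form a union of orbits, because BCE is symmetry-preserving~\cite{Anders}. Eliminating the variables $y_f$ just deletes the defining clauses, after which no wire occurs.
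\end{proof}

\subsection{Depth One}
We construct $B$ together with a growing list of distinct tests. The final variable order begins with the variables $y_f$ in the order of the list, and continues arbitrarily.

To \emph{impose} a move $\varphi$, we let $f_1,\dots,f_k$ be the tests of the \emph{current} list that $\varphi$ changes, and add the constraint of depth $k$ for $\varphi$ to $B$. Tests appended later do not affect this constraint. All our moves are involutions with $k\le2$. Using the defining clauses, a local step yields
\begin{equation}\label{eq:stable}
(f_1,\dots,f_k)\le_{\lex}(\varphi f_1,\dots,\varphi f_k).
\end{equation}
Our refutations use $B$ and the defining clauses only through these inequalities.

\xparagraph{Gates.}
Let $h$ be a function of at most two wires that are already in use, or a variable of $F$. Take a fresh wire $w$, append the test $w\oplus h$, and impose the negation of $w$. This constraint has depth one. Inequality~\eqref{eq:stable} reads $w\oplus h\le\n{w}\oplus h$, which means $w=h$. We call $w$ a \emph{gate}.

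\begin{proof}[Proof of part (b) for $\ER$]
Copy each variable of $F$ to a gate, and derive the copy of $F$ one literal at a time. Then follow the $\ER$ refutation, with one gate for each extension variable.
\end{proof}

In particular, we may from now on use $\ER$ reasoning about wires.

\subsection{Depth Two}\label{sec:two}
A gate only receives information from earlier in the list. Dominance steps require feedback, and we provide it by a \emph{latch}. A latch holds a tuple $u$ of wires and publishes the outputs of a circuit $D(p,u)$, where $p$ is a tuple of gates. We may then compute a tuple $u^*$ from these outputs. The latch guarantees that $u=u^*$ unless some output is nonzero.

We write $D$ in dual-rail form with bounded fan-out, which $\ER$ proves equivalent to the original circuit. Thus $D$ is an acyclic graph in which every node has one or two outgoing edges. Each input $v$ has one source node, whose edges carry $v$ or $\n v$. Every other node is an AND or OR of one or two incoming edges. The outputs are edges without a head.

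We take fresh wires $u$, and three fresh wires $s_e,r_e,c_e$ for each edge $e$. One may think of a token that is with the sender, with the receiver, or in the channel between them. If $e$ leaves a source, let $h_e$ be the literal it carries. If $e$ leaves another node $g$, let $h_e$ be the AND or OR of the wires $r_{e'}$ of the edges $e'$ entering $g$.

\xparagraph{Opening a Latch.}
We perform the following steps.
\begin{itemize}
\item[(O1)] For each edge $e$, append $X_e=[s_e+r_e+c_e\neq1]$. Impose the seven moves that negate a nonempty subset of $\{s_e,r_e,c_e\}$.
\item[(O2)] For each node $g$, in topological order, append
\[
T_g=\bigvee_{e\text{ leaves }g}(\n{s_e}\wedge\n{h_e}).
\]
This test depends on at most four wires. Impose every move that acts on each edge $e$ leaving $g$ as the identity, the swap $(s_e\,r_e)$ or the swap $(s_e\,c_e)$, and fixes all other wires.
\item[(O3)] For each output edge $e$, append $\n{r_e}$ and impose $(r_e\,c_e)$.
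\end{itemize}
The \emph{outputs} of the latch are the wires $r_e$ of the output edges. Until the latch is closed, no test outside the latch may mention any of its fresh wires except the outputs.

\xparagraph{Closing a Latch.}
Let $u^*$ be a tuple of gates created after the opening. We perform the following steps.
\begin{itemize}
\item[(C1)] For each $i$, append $u_i\oplus u_i^*$ and impose the negation of $u_i$.
\item[(C2)] Add gates computing $\gamma=[\text{some output is $1$, or }u=u^*]$.
\item[(C3)] For each edge $e$, append $[s_e=\gamma]$ and impose $(s_e\,c_e)$. If $e$ is not an output edge, also append $[r_e\neq\gamma]$ and impose $(r_e\,c_e)$.
\end{itemize}

\begin{lemma}\label{lem:latch}
All constraints of a latch have depth at most two. From them, linearly many local steps derive $\gamma=1$ and $r_e=h_e$ for all edges $e$.
\end{lemma}
\begin{proof}
\textit{(Depth.)}
The test $X_e$ is invariant under permutations of $s_e,r_e,c_e$. Hence an opening move changes at most the test appended with it. Before closing, $c_e$ occurs only in $X_e$. Apart from $X_e$, each wire $u_i$, each $s_e$ and each non-output $r_e$ occurs in just one test, of the form $T_g$. The gates of (C2) read $u$ only after the moves of (C1) have been imposed. Thus a closing move changes only one test $T_g$ and the test appended with it, which we call its \emph{own} test. For such a move, \eqref{eq:stable} gives:
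\begin{equation}\label{eq:rule}
\text{if $T_g=0$ after the move, then the move does not take its own test from $1$ to $0$.}
\end{equation}

\textit{(Opening.)}
Every assignment of $s_e,r_e,c_e$ can be given weight one by negations, so (O1) yields $X_e=0$. Some move of (O2), possibly the identity, then sets $s_e=1$ on all edges leaving $g$, which makes $T_g$ zero. Hence $T_g=0$. On output edges, (O3) yields $c_e\le r_e$, and thus $c_e=0$.

\textit{(Deriving $\gamma=1$.)}
We carry the hypothesis $\gamma=0$ along as an extra literal. It gives $r_e=0$ on all output edges. We claim that $r_e=0$ and $s_e=1$ on all edges, and proceed in reverse topological order.

Let $e$ leave $g$, with $r_e=0$. If $s_e=0$, then $c_e=1$, and $(s_e\,c_e)$ sets $s_e$ to $1$. This keeps $T_g=0$ and lowers $[s_e=\gamma]$, contradicting~\eqref{eq:rule}. So $s_e=1$.

Once $s_e=1$ on all edges leaving $g$, the test $T_g$ is zero whatever the inputs of $g$ are. If an edge $e'$ entering $g$ had $r_{e'}=1$, then $c_{e'}=0$, and $(r_{e'}\,c_{e'})$ would lower $[r_{e'}\ne\gamma]$. So $r_{e'}=0$, which proves the claim.

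In particular, the test of the source of $u_i$ stays zero when $u_i$ is negated. By~\eqref{eq:rule}, we get $u_i=u_i^*$ for all $i$. Hence $\gamma=1$, and the hypothesis is refuted.

\textit{(Deriving $r_e=h_e$.)}
Let $e$ leave $g$. If $h_e=0$, then $T_g=0$ gives $s_e=1$, so $r_e=0$.

Now let $h_e=1$. If $s_e=1$, then $(s_e\,c_e)$ sets $s_e$ to $0$. This keeps $T_g=0$ and, as $\gamma=1$, lowers $[s_e=\gamma]$. So $s_e=0$. Suppose also $r_e=0$. Then $c_e=1$, so $e$ is not an output edge and enters some node $g'$. The move $(r_e\,c_e)$ sets $r_e$ to $1$. This keeps $T_{g'}=0$, since AND and OR are monotone, and it lowers $[r_e\ne\gamma]$. This contradicts~\eqref{eq:rule}, so $r_e=1$.

Each of these deductions is a local step, or a chain of local steps along the gates of (C2).
\end{proof}

The equations $r_e=h_e$ say that the outputs equal $D(p,u)$. We now use one latch per bit to reach a local minimum. This follows the familiar idea of binary search with stored witnesses, which links lexicographic minimization to local search (cf.~\cite{BK}).

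\begin{lemma}\label{lem:min}
Let $\Gamma$ be a formula on $n$ variables and $N$ a circuit with $n$ inputs and $n$ outputs. Suppose we have derived $\Gamma(x)$ for a tuple $x$ of gates. With polynomially many wires, constraints of depth at most two and resolution steps, we obtain a tuple $z$ of gates and derive
\[
\Gamma(z)\qquad\text{and}\qquad\neg\bigl(\Gamma(N(z))\wedge N(z)<_{\lex}z\bigr).
\]
\end{lemma}
\begin{proof}
For $j=1,\dots,n$, let
\[
A_j(p,u)=\Gamma(u)\wedge\bigwedge_{i<j}(u_i=p_i)\wedge\n{u_j}\wedge p_j,
\qquad D_j=(A_j,\,A_j\wedge u_1,\dots,A_j\wedge u_n).
\]
Put $z^0=x$. For $j=1,\dots,n$, open a latch for $D_j(z^{j-1},u^j)$, and call its outputs $(o^j,\tilde u^j)$. Add gates $z^j$ that equal $\tilde u^j$ if $o^j=1$, and $z^{j-1}$ otherwise. Finally, put $z=z^n$, add fresh gates $u^*=N(z)$, and close all $n$ latches with $u^*$. Open latches are read only through their outputs, so Lemma~\ref{lem:latch} applies. It gives
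\[
o^j=A_j(z^{j-1},u^j),\qquad o^j\to z^j=u^j,\qquad \n{o^j}\to(z^j=z^{j-1}\wedge u^j=u^*).
\]
By induction on $j$, we derive $\Gamma(z^j)$. Moreover, $z^j$ and $z^{j-1}$ agree before position $j$. Hence $z$ and $z^j$ agree up to and including position $j$.

Suppose $\Gamma(u^*)$ and $u^*<_{\lex}z$, with the first difference at position $j$. Then $u^*_j=0$ and $z^j_j=z_j=1$. Since $o^j=1$ would give $z^j_j=u^j_j=0$, we have $o^j=0$. Thus $z^{j-1}=z^j$ and $u^j=u^*$. But then $A_j(z^{j-1},u^j)$ holds, so $o^j=1$, a contradiction.

This argument consists of $n$ cases, inductions of length $n$, and substitutions of equal values into circuits. It therefore has a polynomial-size $\ER$ proof, which we carry out with gates added after all latches are closed.
\end{proof}

\begin{proof}[Proof of part (b) for $\Gone$]
We follow the sequence given by (G1), and maintain a tuple $x$ of gates for which the current formula $\Gamma(x)$ has been derived. Initially, $x$ is a copy of $\Var(F)$. An $\ER$ derivation is simulated with gates. For a dominance step, Lemma~\ref{lem:min} provides $z$ with $\Gamma(z)$. The $\ER$ proof that comes with the step then yields $C(z)$, and we continue with $z$ in place of $x$. Each step has polynomial cost, and the last one yields the empty clause.
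\end{proof}

\subsection{Simplifying after Breaking}
If BCE is run after symmetry breaking, it could still remove clauses that our refutation needs. A few more constraints of depth one prevent this.

\begin{proof}[Proof of part (c)]
For each wire $w$ used so far, take fresh wires $a,b,c$ and append the \emph{anchor} $[a+b+c\ne1+w]$. Impose the seven moves that negate a nonempty subset of $\{a,b,c\}$. Now every wire in use occurs in an anchor.

Let $K$ consist of $F$, $B$, and each defining clause whose $y$-literal has its negation in $B$. If a constraint compares $y_f$ with $y_{\varphi f}$, then $K$ contains the clauses for $f\le y_f$ and for $y_{\varphi f}\le\varphi f$. These suffice to derive~\eqref{eq:stable}, so our refutation needs only $K$. We show that no clause $C\in K$ is blocked in $K$ on a literal $l$. Then no clause of $K$ is blocked in any superset of $K$, so $K\subseteq\BCE(F^m\cup B)$.

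For $C\in F$, this is our assumption. In the other cases, we give a clause of $K$ that contains $\n l$ and clashes with $C$ nowhere else.

\textit{($l$ is a $y$-literal.)}
If $C$ is a defining clause, take a clause of $B$ containing $\n l$. If $C\in B$, take a defining clause containing $\n l$, which exists since tests are non-constant. A defining clause and a clause of $B$ share at most one variable.

\textit{($l$ is an auxiliary literal of $B$.)}
Then $C$ is one of the clauses
\[
(\n{y_T}\vee e_1),\qquad(y_{\varphi T}\vee e_1),\qquad(\n{e_1}\vee\n{y_L}\vee y_{\varphi L}),
\]
where $\varphi$ is a closing move, $L$ is its own test, and $T$ is some $T_g$. Both $L$ and $\varphi L$ depend on $\gamma$ or on some $u_i^*$, while $T$ and $\varphi T$ do not. So neither resolvent on $e_1$ is a tautology.

\textit{($C$ is a defining clause and $l\in\Lit(F)$.)}
As $F$ has no blocked clause, it has no pure literal. Hence some clause of $F$ contains $\n l$, and it shares only this variable with $C$.

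\textit{($l$ is a wire literal.)}
Take an anchor $f$ in which this wire occurs. The eight images of $f$ under negations of $a,b,c$ are distinct, because a three-element subset of $\{0,1\}^3$ is not invariant under any nonzero translation. Three of them vanish at any given assignment of $w,a,b,c$, and at least two of these are images under imposed moves. So every clause with exactly the variables $w,a,b,c$ extends to two defining clauses of $K$ with different $y$-variables. Choose such a clause that contains $\n l$ and agrees with $C$ on the other shared wires. Then choose an extension whose $y$-variable does not occur in $C$.
\end{proof}

\subsection{Upper Bounds}
We now show that no other padding by blocked clauses does better. For depth one, we complete the predicate to the binary clauses of a stabilizer chain, as used in~\cite{BreakID}.

\begin{proof}[Proof of part (d)]
A model of $F$ is turned into a model of $H$ as follows. Assign the missing variables arbitrarily, reinsert the removed clauses in reverse order, and flip the blocking literal whenever the reinserted clause is false. This is a polynomial-size circuit, and $\ER$ verifies it clause by clause. Hence $\ER$ derives from $F$ a copy of $H$ on extension variables, and $\Gone$ derives $F\to\exists x'\,H(x')$. It therefore suffices to refute $H$.

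Fix a shortest resolution refutation of $H\cup B$ and drop the constraints that it does not use. The remaining constraints follow in $\ER$ from the full lex-leader constraints, by defining $e_i$ as equality on the first $i$ moved variables. The claim for $\Gone$ now follows from (G2).

Let $B$ have depth at most one, and let $v_1,\dots,v_n$ be all variables of $H$ in order. Let $U_i$ be the group generated by those symmetries used in $B$ that fix $v_1,\dots,v_{i-1}$. Let $O_i$ be the orbit of the literal $v_i$ under $U_i$. Put
\[
B_i=\{(\n{v_i}\vee l)\mid l\in O_i\smallsetminus\{v_i\}\},\qquad H_i=H\cup B_1\cup\dots\cup B_i.
\]
Then $B\subseteq H_n$. For $j<i$, the group $U_i$ fixes $v_j$ and is contained in $U_j$, so it preserves $B_j$. Thus $U_i\le\Aut(H_{i-1})$.

For each $l\in O_i$, choose $\psi_l\in U_i$ with $\psi_l(v_i)=l$. Consider the circuit that returns its input $\sigma$ if $\sigma$ satisfies all literals of $O_i$, and otherwise returns $\sigma\circ\psi_l$ for the first false $l\in O_i$. In the second case, the output falsifies $v_i$. So the circuit maps models of $H_{i-1}$ to models of $H_i$. The $\ER$ proof of this has at most $2n+1$ cases, and in each of them the clauses of $H_{i-1}$ are merely permuted. Composing these $n$ circuits, $\ER$ derives from $H$ a copy of $H_n\supseteq H\cup B$, to which we apply the given refutation.
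\end{proof}

\subsection{Exponential Separations}
Unconditional separations require hard formulas that have neither symmetries nor blocked clauses. As in~\cite[Section 8.2]{KT}, we remove symmetry by attaching satisfiable marker clauses.

\begin{lemma}\label{lem:hard}
There are polynomial-size formulas $F_n$ without blocked clauses and without non-trivial symmetries that have polynomial-size $\ER$ refutations and satisfy $\Res(F_n)\ge2^{\Omega(n)}$.
\end{lemma}
\begin{proof}
Take the pigeonhole formula with $n\ge4$ holes and $n+1$ pigeons, and call its variables $x_1,\dots,x_M$. With new variables $a_1,\dots,a_M$, add $(x_i\vee a_j)$ for all $j\le i$, and $(\n{a_i}\vee a_j\vee a_k)$ for all distinct $i,j,k$. Cook's $\ER$ refutation~\cite{Cook} still applies. Setting all $a_j$ to $1$ recovers the pigeonhole formula, so Haken's lower bound~\cite{Haken} applies as well.

The ternary clauses are exactly those on the variables $a_j$ alone, and $a_j$ occurs in twice as many of them as $\n{a_j}$. Hence a symmetry permutes the positive literals $a_j$, and with them the clauses $(x_i\vee a_j)$. In these clauses, $x_i$ occurs $i$ times and $a_j$ occurs $M-j+1$ times. So the symmetry is trivial.

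Finally, for each literal $l$ of a clause $C$, some clause contains $\n l$ and shares no other variable with $C$. For $l=x_i$, take a hole clause. For $l=\n{x_i}$, take $(x_i\vee a_1)$. For $l=a_j$, take a suitable ternary clause. For $l=\n{a_j}$, take $(x_M\vee a_j)$.
\end{proof}

\begin{corollary}\label{cor:order}
There are polynomial-size formulas $H_n$ that both BCE and symmetric variable elimination take to $F_n$, such that:
\begin{enumerate}
\item $\Res(H_n)=\Res(F_n)$.
\item $\Res(F_n\cup B')\ge2^{\Omega(n)}$ for every predicate $B'$ for $F_n$.
\item For some predicate $B$ of depth one built from reducible symmetries, both $H_n\cup B$ and $\BCE(H_n\cup B)$ have resolution refutations of polynomial length.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $H_n=F_n^m$ for a sufficiently large polynomial $m$. The only predicate for $F_n$ is empty.
\end{proof}

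Here the variable order encodes a proof. If we move the proof into the padding, then the order no longer matters. We use that Tseitin formulas are hard for resolution but easy with symmetry~\cite{Urquhart99}.

\begin{theorem}\label{thm:every}
There are polynomial-size formulas $H'_n$ with $\BCE(H'_n)=F_n$ and $\Res(H'_n)\ge2^{\Omega(n)}$ such that the following holds. For every variable order, some predicate $B$ of unit clauses, built from reducible symmetries, satisfies $\Res(H'_n\cup B)\le n^{O(1)}$.
\end{theorem}
\begin{proof}
Take a connected bounded-degree graph on $\Theta(n)$ vertices whose odd-charge Tseitin formulas require resolution length $2^{\Omega(n)}$~\cite{Urquhart87}. Take a new variable for each edge, and one more variable $t$. Let $L$ state that the incident edges sum to $1\oplus t$ modulo $2$ at one root vertex, and to $0$ at all other vertices. Let $E$ be the set of extension clauses of a polynomial-size $\ER$ refutation of $F_n$. Put
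\[
H'_n=F_n\cup L\cup\{(\n t\vee C)\mid C\in E\}.
\]
Setting $t=0$ leaves $F_n$ and an odd-charge Tseitin formula, on disjoint variables. A refutation of their union contains a refutation of one of them, so $\Res(H'_n)\ge2^{\Omega(n)}$.

The clauses $(\n t\vee C)$ are blocked on their extension variables, in reverse order of definition. After their removal, the clauses of the root are blocked on $t$. Going down a spanning tree, the clauses of each further vertex are blocked on the edge to its parent. Hence $\BCE(H'_n)=F_n$.

Negating the edges of a cycle is a reducible symmetry. Given any order, scan the edges from last to first, and keep an edge unless it closes a cycle with kept edges. The kept edges form a spanning tree. A rejected edge $v$ is the first variable of the cycle it closes, so the constraint of depth one for this cycle is the unit clause $(\n v)$. From these clauses, unit propagation sets the tree edges to $0$, starting at the leaves, and then sets $t$ to $1$. This yields $E$, and the $\ER$ refutation of $F_n$ becomes a resolution refutation.
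\end{proof}

\section{Conclusion and Future Work}
For unit, pure, subsumption and simultaneous self-subsumption, the advice to simplify before breaking symmetry holds in a strong form: for no variable order does the best refutation get longer. For BCE the advice can fail by an exponential factor, even if BCE is run in either case. In the worst case, the discarded symmetries are worth as much as $\ER$ at depth one, and as much as $\Gone$ at every larger depth. Unless $\ER$ simulates $\Gone$ in size, the latter exceeds what blocked clauses alone can contribute.

Our formulas are artificial, and it remains to be seen whether the reducible symmetries of benchmark instances can be put to use. We also leave open whether $\Gone$ can be reached under every variable order, and whether Theorem~\ref{thm:safe} has an analogue for symmetric clause learning.

\end{document}
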